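# A Short Proof of the Ultra P-Property for Monotone Linear Transformations with Lipschitz Solution Mapping

Claude

*Autonomous unpublished manuscript*

Miao and Chen proved that a monotone linear transformation on a Euclidean Jordan algebra has the ultra P-property and the GUS-property whenever the solution mapping of its complementarity problem is Lipschitz continuous. We give a short proof that quotes only textbook facts. Unique solvability is obtained first, from two elementary estimates. The ultra P-property then follows by moving one complementary pair along a one-parameter group of cone automorphisms. This second step needs Lipschitz continuity and uniqueness of solutions, but not monotonicity. We also prove the two companion theorems of Miao and Chen, and exhibit a monotone transformation with the ultra P-property whose solution mapping is not Lipschitz continuous.

## 1. Introduction

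Consider a Euclidean Jordan algebra $\mathbb V$ with identity $e$ and cone of squares $\mathcal K$. The symmetric cone complementarity problem with data $F:\mathbb V\to\mathbb V$ and $q\in\mathbb V$ asks for an $x$ satisfying

$$x\in\mathcal K,\qquad F(x)+q\in\mathcal K,\qquad \langle x,F(x)+q\rangle=0. \tag{1.1}$$

We write $\phi_F(q)$ for its solution set and $B$ for the closed unit ball. The mapping $\phi_F$ is *Lipschitz continuous* if, for some $\kappa>0$,

$$\phi_F(q_1)\subseteq\phi_F(q_2)+\kappa\|q_1-q_2\|B\qquad\text{whenever }\phi_F(q_1)\ne\emptyset\ne\phi_F(q_2). \tag{1.2}$$

This definition assumes neither existence nor uniqueness of solutions.

For a matrix $M$ and the nonnegative orthant, $\phi_M$ is everywhere nonempty and Lipschitz continuous exactly when $M$ is a P-matrix [1, 2]. On the semidefinite cone, Balaji et al. [3] showed that a monotone linear transformation with Lipschitz solution mapping has the $P_2$-property and the globally uniquely solvable (GUS) property. Gowda and Sznajder [4] introduced the ultra P-property, the Jordan-algebraic counterpart of $P_2$. Miao and Chen [5, Theorem 3.8] then extended the result of [3] to all symmetric cones:

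> *If $L$ is linear and monotone and $\phi_L$ is Lipschitz continuous, then $L$ has the ultra P-property and the GUS-property.*

Other consequences of Lipschitz continuity appear in [6–8]. More recently, Ma and Sun [9] used degree theory to prove, without monotonicity, that the Aubin property and strong regularity coincide for smooth generalized equations over $C^2$-cone reducible sets. That result concerns local uniqueness and is not used here.

Our purpose is to simplify the proof of the displayed theorem, which is Theorem 3.4 below. The only earlier proof for general $\mathbb V$ that we know is the one in [5]. It imports five results of Balaji [6, Proposition 3 and Lemmas 1, 4, 5, 6] on solvability, invertibility, and the inheritance of Lipschitz continuity by principal subtransformations. It applies them on two nested subalgebras, and finally deduces the GUS-property from [4, Theorem 6.2].

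We use none of these six results, and we never solve a complementarity problem on a subalgebra. The saving comes from proving the conclusions in the opposite order. Once solutions are known to be unique, (1.2) becomes an inequality between any two complementary pairs. Inserting two explicit pairs and taking one limit gives the ultra P-property.

Several ingredients are classical. Existence is proved by Tikhonov regularization [10]. The uniqueness estimate is Kenderov's argument for lower semicontinuous monotone mappings [11]; see also [12, Theorem 3G.5]. Splitting into positive and negative parts is the usual way of deriving the P-property from the GUS-property [13, Theorem 14]. Making the data large outside a principal block is the familiar device behind inheritance results such as [6, Lemma 4], and the automorphisms $\exp(tL_m)$ are standard in the theory of Lyapunov-like transformations. Our contribution is to combine these last three devices in formula (3.3).

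Section 3 also contains the sufficient condition for Lipschitz continuity from [5, Theorem 3.1], and Section 4 recovers [5, Theorem 4.1] on Lyapunov transformations. The proof of Theorem 3.4 depends on neither.

As for notation, $L^T$ is the adjoint of $L$, and $\operatorname{Aut}(\mathcal K)$ is the group of linear bijections $\Gamma$ with $\Gamma\mathcal K=\mathcal K$. The relations $x\succeq0$ and $x\succ0$ mean $x\in\mathcal K$ and $x\in\operatorname{int}\mathcal K$. The metric projection onto a closed convex set $D$ is $\Pi_D$.

## 2. Preliminaries

For $m\in\mathbb V$, the Lyapunov transformation $L_m(x)=m\circ x$ is self-adjoint, by the definition of a Euclidean Jordan algebra. We use the following facts from Faraut and Korányi [14].

**(J1)** The cone $\mathcal K$ is closed, convex, and self-dual [14, Theorem III.2.1].

**(J2)** Every element is a real linear combination of a Jordan frame, that is, of mutually orthogonal primitive idempotents with sum $e$. Elements $x,y$ *operator commute*, meaning $L_xL_y=L_yL_x$, exactly when one frame serves for both [14, Theorem III.1.2 and Lemma X.2.2].

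**(J3)** For a Jordan frame $\{e_1,\dots,e_r\}$ and $1\le l\le r$, the space $\mathbb V^{(l)}=\{x:x\circ(e_1+\dots+e_l)=x\}$ is a subalgebra of rank $l$ [14, Proposition IV.1.1].

**(J4)** For every $m\in\mathbb V$, the operator $\exp(L_m)$ belongs to $\operatorname{Aut}(\mathcal K)$, being the quadratic representation of the invertible element $\exp(m/2)$ [14, Propositions II.3.4 and III.2.2]. For symmetric matrices it is the congruence $X\mapsto \exp(M/2)\,X\exp(M/2)$.

Denote the closed set of *complementary pairs* by

$$\mathcal C=\{(u,s)\in\mathcal K\times\mathcal K:\langle u,s\rangle=0\}.$$

Thus $x\in\phi_F(q)$ means $(x,F(x)+q)\in\mathcal C$. For $(u,s),(v,w)\in\mathcal C$ and $\Gamma\in\operatorname{Aut}(\mathcal K)$, self-duality gives

$$\langle u-v,s-w\rangle=-\langle u,w\rangle-\langle v,s\rangle\le0, \tag{2.1}$$

$$(\Gamma u,\Gamma^{-T}s)\in\mathcal C. \tag{2.2}$$

For (2.2), note that $\langle\Gamma^{-T}s,k\rangle=\langle s,\Gamma^{-1}k\rangle\ge0$ for $k\in\mathcal K$, with equality at $k=\Gamma u$.

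A point $x\in\mathcal K$ solves (1.1) as soon as

$$\langle F(x)+q,k-x\rangle\ge0\qquad\text{for all }k\in\mathcal K. \tag{2.3}$$

Indeed, $k=0$ and $k=2x$ give orthogonality, and self-duality then gives $F(x)+q\in\mathcal K$.

*Definition 2.1.* A transformation $F$ has the *Q-property* if every $\phi_F(q)$ is nonempty, and the *GUS-property* if every $\phi_F(q)$ is a singleton. A linear transformation $L$

(a) is *monotone* if $\langle x,Lx\rangle\ge0$ for all $x$, and *strongly monotone* if $L-\alpha I$ is monotone for some $\alpha>0$;

(b) has the *P-property* if $x=0$ is the only element that operator commutes with $Lx$ and satisfies $x\circ Lx\preceq0$;

(c) has the *ultra P-property* if $P^{(l)}\Gamma^TL\Gamma:\mathbb V^{(l)}\to\mathbb V^{(l)}$ has the P-property for every $\Gamma\in\operatorname{Aut}(\mathcal K)$, every Jordan frame, and every $l$. Here $P^{(l)}$ is the orthogonal projection onto $\mathbb V^{(l)}$.

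*Definition 2.2.* Let $\mathbb V=\mathbb V_1\times\dots\times\mathbb V_N$ and $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_N$ be the orthogonal decomposition into simple factors [14, Proposition III.4.4]. A transformation $F$ has the *uniform Cartesian P-property* with modulus $\rho>0$ if

$$\max_\nu\,\langle(x-y)_\nu,(F(x)-F(y))_\nu\rangle\ge\rho\|x-y\|^2\qquad\text{for all }x,y\in\mathbb V. \tag{2.4}$$

The following lemma is classical (see [10]).

**Lemma 2.3.** *A strongly monotone linear transformation $M$ has the Q-property.*

*Proof.* If $M-\alpha I$ is monotone and $\tau>0$, then
$$\|h-\tau Mh\|^2\le(1-2\tau\alpha+\tau^2\|M\|^2)\|h\|^2.$$
Since $\Pi_{\mathcal K}$ is nonexpansive, $x\mapsto\Pi_{\mathcal K}(x-\tau(Mx+q))$ is a contraction for small $\tau$. Its fixed point satisfies (2.3) with $F=M$. □

## 3. Main Results

We begin with the sufficient condition for Lipschitz continuity. A reader interested only in the ultra P-property may go directly to Lemma 3.3.

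**Theorem 3.1** (see [5, Theorem 3.1] and [15, Theorem 6.2]). *If $F$ is continuous and has the uniform Cartesian P-property with modulus $\rho$, then $F$ has the GUS-property and (1.2) holds with $\kappa=1/\rho$.*

*Proof.* Let $x\in\phi_F(q_1)$ and $y\in\phi_F(q_2)$. A complementary pair is complementary in each factor, so (2.1) applies in each $\mathbb V_\nu$. Together with (2.4), it gives

$$\rho\|x-y\|^2\le\max_\nu\,\langle(x-y)_\nu,(q_2-q_1)_\nu\rangle\le\|x-y\|\,\|q_1-q_2\|.$$

This proves (1.2) and uniqueness.

For existence, take $R>\|F(0)+q\|/\rho$ and let $D=\{k\in\mathcal K:\|k_\nu\|\le R\text{ for all }\nu\}$. By Brouwer's theorem, some $x\in D$ equals $\Pi_D(x-F(x)-q)$, so the inequality in (2.3) holds for $k\in D$. Taking for $k$ the point $x$ with its $\nu$th block set to zero, we get $\langle x_\nu,(F(x)+q)_\nu\rangle\le0$ for each $\nu$. Now (2.4) with $y=0$ gives $\rho\|x\|^2\le\|x\|\,\|F(0)+q\|$, so $\|x\|<R$. Hence, for every $k\in\mathcal K$, the point $x+\tau(k-x)$ lies in $D$ for small $\tau>0$, and (2.3) follows. □

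*Remark 3.2.* The first paragraph is the estimate of [5], and it already proves the theorem as stated there. The second is a standard truncation argument [10], which replaces the citation of [15].

We turn to the consequences of Lipschitz continuity. The key step does not involve monotonicity.

**Lemma 3.3.** *Let $L:\mathbb V\to\mathbb V$ be linear. If $\phi_L$ is Lipschitz continuous and every $\phi_L(q)$ has at most one element, then $L$ has the ultra P-property.*

*Proof.* If $(u,s)\in\mathcal C$, then $\phi_L(s-Lu)=\{u\}$. Therefore (1.2) gives

$$\|u-v\|\le\kappa\,\|s-w-L(u-v)\|\qquad\text{for all }(u,s),(v,w)\in\mathcal C. \tag{3.1}$$

Let $\Gamma\in\operatorname{Aut}(\mathcal K)$. Applying (3.1) to $(\Gamma u,\Gamma^{-T}s)$ and $(\Gamma v,\Gamma^{-T}w)$ shows that $\Gamma^TL\Gamma$ also satisfies (3.1), with constant $\kappa\|\Gamma^{-1}\|^2$. So it suffices to show that (3.1) implies the P-property of $P^{(l)}L$ on $\mathbb V^{(l)}$.

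Suppose that $x\in\mathbb V^{(l)}$ and $y=P^{(l)}Lx$ operator commute and that $x\circ y\preceq0$. In a common Jordan frame of $\mathbb V^{(l)}$,

$$x=\sum_i\lambda_if_i,\qquad y=\sum_i\mu_if_i,\qquad\lambda_i\mu_i\le0. \tag{3.2}$$

Put $x^\pm=\sum_i\max\{\pm\lambda_i,0\}f_i$, and define $y^\pm$ likewise. By (3.2), both $(x^+,y^+)$ and $(x^-,y^-)$ lie in $\mathcal C$.

Let $d=e-(e_1+\dots+e_l)\in\mathcal K$, so that $\mathbb V^{(l)}=\ker L_d$. Since $\langle x^\pm,d\rangle=\langle d\circ x^\pm,e\rangle=0$, we have $(x^\pm,y^\pm+d/t)\in\mathcal C$ for all $t>0$. Moreover, $Lx-y$ is orthogonal to the kernel of the self-adjoint operator $L_d$, and so lies in its range:

$$Lx=y+m\circ d\qquad\text{for some }m\in\mathbb V.$$

By (J4), (2.2), and the self-adjointness of $L_m$, the two pairs

$$(u_t,s_t)=\Big(\exp(-tL_m)\,x^+,\ \exp(tL_m)\,(y^++d/t)\Big),\qquad (v,w_t)=\big(x^-,\ y^-+d/t\big) \tag{3.3}$$

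lie in $\mathcal C$. As $t\downarrow0$, we have $u_t-v\to x$ and

$$s_t-w_t=\exp(tL_m)\,y^+-y^-+\frac{\exp(tL_m)\,d-d}{t}\ \longrightarrow\ y+m\circ d=Lx.$$

In the limit, (3.1) reads $\|x\|\le\kappa\|Lx-Lx\|=0$. □

**Theorem 3.4** (see [5, Theorem 3.8]). *Let $L:\mathbb V\to\mathbb V$ be linear and monotone, with $\phi_L$ Lipschitz continuous. Then $L$ has both*

(a) *the ultra P-property, and*

(b) *the GUS-property.*

*Proof.* By Lemma 3.3, it is enough to prove (b).

*Existence.* We have $\phi_L(e)=\{0\}$. Indeed, $0$ is a solution, and any solution $x=z^2$ satisfies $\|z\|^2=\langle x,e\rangle=-\langle x,Lx\rangle\le0$.

Fix $q$. For each $\varepsilon>0$, Lemma 2.3 provides $x_\varepsilon\in\phi_{L+\varepsilon I}(q)$, that is, $x_\varepsilon\in\phi_L(q+\varepsilon x_\varepsilon)$. Comparing with $\phi_L(e)$ in (1.2), we obtain

$$\|x_\varepsilon\|\le\kappa\|q-e\|+\kappa\varepsilon\|x_\varepsilon\|.$$

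Thus $x_\varepsilon$ stays bounded as $\varepsilon\downarrow0$. Since $\mathcal C$ is closed, any cluster point belongs to $\phi_L(q)$.

*Uniqueness.* Let $x,y\in\phi_L(q)$, and put $h=x-y$ and $\varepsilon=1/(2\kappa)$. The set $\phi_L(q+\varepsilon h)$ is nonempty, so by (1.2) it contains a point $z$ with $\|x-z\|\le\|h\|/2$. Inequality (2.1) for the solutions $z$ and $y$ gives

$$\varepsilon\langle z-y,h\rangle\le-\langle z-y,L(z-y)\rangle\le0.$$

Consequently $\|h\|^2=\langle x-z,h\rangle+\langle z-y,h\rangle\le\|h\|^2/2$, and $h=0$. □

*Remark 3.5.* Lipschitzian GUS transformations on symmetric matrices are the subject of [16], which we have not been able to consult. We therefore claim no priority for the statement of Lemma 3.3.

## 4. A Special Linear Transformation

For Lyapunov transformations, Section 3 gives the remaining theorem of [5] with no further citations.

**Theorem 4.1** (see [5, Theorem 4.1]). *For $a\in\mathbb V$, each of the following conditions implies all the others:*

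(a) $a\succ0$;

(b) $L_a$ *is strongly monotone;*

(c) $L_a$ *has the uniform Cartesian P-property;*

(d) $L_a$ *has the GUS-property;*

(e) $L_a$ *has the P-property;*

(f) $L_a$ *has the ultra P-property;*

(g) $L_a$ *has the Q-property and $\phi_{L_a}$ is Lipschitz continuous.*

*Proof.* Write $a=\sum_i\lambda_ie_i$ in a Jordan frame, and let $\alpha=\min_i\lambda_i$. Since $\langle x,L_ax\rangle=\langle a,x^2\rangle\ge\alpha\|x\|^2$, (a) implies (b). A maximum is at least the average, so (b) implies (c). By Theorem 3.1, (c) implies (d) and (g), and hence (f) by Lemma 3.3. Taking $\Gamma=I$ and $l=r$ shows that (f) implies (e).

If some $\lambda_i\le0$, then $x=e_i$ violates the P-property, so (e) implies (a). Finally, each of (d) and (g) provides some $x\in\phi_{L_a}(-e)$. Then

$$0\le\langle a\circ x-e,e_i\rangle=\lambda_i\langle x,e_i\rangle-\|e_i\|^2.$$

Since $\langle x,e_i\rangle\ge0$, every $\lambda_i$ is positive, which is (a). □

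The steps (a)⇒(b) and (e)⇒(a) are as in [5], and the last step is the analogue of a known fact on the Q-property of matrix Lyapunov transformations [17].

For general linear transformations, (f) does not imply (g), even under monotonicity.

*Example 4.2.* Let $\mathbb V=\mathbb R^3$ be the rank-two algebra of the second-order cone $\mathcal K=\{x:x_0\ge(x_1^2+x_2^2)^{1/2}\}$, and let

$$L=\begin{bmatrix}1&1&0\\-1&0&-1\\0&1&1\end{bmatrix},\qquad b=(0,1,0),\qquad Lb=(1,0,1).$$

The form $\langle x,Lx\rangle=x_0^2+x_2^2$ is nonnegative and vanishes only on $\mathbb Rb$. In particular, $L$ is monotone.

To check the ultra P-property, suppose that $0\ne x\in\mathbb V^{(l)}$ and $y=P^{(l)}\Gamma^TL\Gamma x$ satisfy (3.2). Then

$$0\le\langle\Gamma x,L\Gamma x\rangle=\langle x,y\rangle=\sum_i\lambda_i\mu_i\|f_i\|^2\le0.$$

So every $\lambda_i\mu_i$ vanishes, and $\Gamma x$ is a nonzero multiple of $b$. Hence $x\notin\mathcal K\cup(-\mathcal K)$, which forces $l=2$ and $\lambda_1\lambda_2<0$. It follows that $\Gamma^TL\Gamma x=y=0$, contradicting $Lb\ne0$.

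If $\phi_L$ were Lipschitz continuous, solutions would be unique by Theorem 3.4, and (3.1) would hold. For $t>0$, take the complementary pairs

$$(u,s)=\big((1,0,-1),\ t(1,0,1)\big),\qquad(v,w)=\big((1,-\sin t,-\cos t),\ 0\big).$$

Here $u-v=tb+O(t^2)$, whereas $s-w-L(u-v)=O(t^2)$. This contradicts (3.1) as $t\downarrow0$.

## 5. Concluding Remarks

The proof separates the roles of the two hypotheses in the theorem of Miao and Chen. Monotonicity is needed only to pass from Lipschitz continuity to unique solvability. From there, the ultra P-property follows from the single inequality (3.1), tested on the pairs (3.3). Example 4.2 shows that this inequality is strictly stronger than the ultra P-property, already for monotone transformations on the three-dimensional second-order cone.
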